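\documentclass[twocolumn,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\Fq}{\mathbf{F}_q}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\df}{def}

\begin{document}
\title{Relative Generalized Hamming Weights of Multiplicative
Secret Sharing over Large Fixed Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a positive rate of information leakage, the asymptotically optimal
RGHW (relative generalized Hamming weight) does not depend on the
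field size $q$. We show that it does when the secret sharing scheme
must be multiplicative, with shares in $\Fq$ and secrets in an
extension field. For fixed positive secret and leakage rates and all
sufficiently large $q$, we determine the optimum exactly in terms of
Ihara's constant $A(q)$. For zero leakage and secrets in $\Fq$, we
prove that the asymptotic corruption tolerance of strongly
multiplicative schemes satisfies $1-\hat\tau(q)\geq 1/A(q)$ for all
sufficiently large $q$. Earlier bounds had order $1/q$, and ours
matches the Chen--Cramer construction up to a factor $4$. When the
length is at least $q$ and the loss against Shamir's threshold is at
most a small multiple of $\sqrt q$, we show that this factor $4$ in
the construction is also necessary.
\end{abstract}

\section{Introduction}
Nested linear codes $C_2\subset C_1\subset\Fq^n$ define a ramp secret
sharing scheme \cite{chen07}, and the RGHWs \cite{luo05} of the dual
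pair measure its information leakage \cite{kurihara12}. Matsumoto
\cite{matsumoto14} proved that, at every positive leakage rate, RGHW
asymptotically reaches the Singleton bound over every finite field.
In that regime a fixed field performs as well as Shamir's scheme.

Secure computation also needs the scheme to be multiplicative: the
products of the shares must determine the product of the secrets
\cite{cdm00}. Over large fixed fields, the best known multiplicative
schemes come from curves with many rational points \cite{cc06,cchc08}.
Cascudo et al.\ \cite{cccx09} measured the best possible performance
by the asymptotic corruption tolerance $\hat\tau(q)\leq1$. For square
$q$, curves give $1-\hat\tau(q)\leq4/(\sqrt q-1)$, while the threshold
gap bounds of \cite{ccx13} give only $1-\hat\tau(q)=\Omega(1/q)$.
Whether algebraic geometry is needed for such schemes is a well-known
question \cite{cxy20}.

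We answer that question for schemes close to the Singleton-type bound.
Theorem \ref{th:main} shows that if the RGHWs of a multiplicative
scheme miss this bound by $\gamma$, and are large compared with
$\gamma$, then almost all players are rational points of a curve of
genus at most $\gamma$. The count of points is precise enough to give,
for large $q$, the true value of the multiplicative analogue of
Matsumoto's metric (Corollary \ref{cor:metric}) and the order of
$1-\hat\tau(q)$ (Corollary \ref{cor:tol}). In Theorem \ref{th:four}
we show that zero leakage costs four times the genus when the length
is slightly above $q$.

The proof passes through codes with small products. Mirandola and
Z\'emor \cite{mz15} characterized Reed--Solomon codes among MDS codes
by the dimension of their products; see \cite{inverse26,hull26} for
recent inverse theorems on MDS codes. Couvreur and Z\'emor \cite{cz24}
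treated subspaces of function fields, and related questions go back to
Castelnuovo and to Eisenbud and Harris \cite{harris82}. A secret
sharing scheme need not be MDS, and may have words of very small
weight. We shall use only the weaker property that every coordinate
set has nearly maximal rank.

\section{Preliminaries}
For a code $V\subset F^E$ and $S\subset E$, let $V(-S)$ be the subcode
vanishing on $S$, and put $r_V(S)=\dim V-\dim V(-S)$. We call $S$
\emph{$V$-independent} if $r_V(S)=|S|$. The $t$-th RGHW
$M_t(C_1,C_2)$ is the least size of a set whose complement $S$
satisfies $\dim C_1(-S)-\dim C_2(-S)\geq t$. It is strictly increasing
in $t$ \cite{luo05}. The \emph{defect} of $V$ is
\[
\df V=\max_S\,\bigl(\min\{|S|,\dim V\}-r_V(S)\bigr).
\]
Suppose $\df V\leq\theta$. Then a set of rank $r<\dim V-\theta$ has at
most $r+\theta$ elements. If $V$ has full support, each index defines
a point of $\PP(V^*)$. If also $\dim V\geq2\theta+2$, any $j$ indices
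define at least $j-\theta$ distinct points.

A \emph{curve over $\Fq$} is smooth, projective and geometrically
irreducible. Let $N_q(g)$ be the largest number of rational points in
genus $g$, and $A(q)=\limsup_g N_q(g)/g$. Then $A(q)\leq\sqrt q-1$,
with equality for square $q$, and $A(q)\to\infty$ as $q\to\infty$
\cite[Ch.~7]{sti09}. Constants in $O(\cdot)$ are absolute.

From now on $F$ is algebraically closed, and ``general'' means ``in a
suitable dense open set.'' We write $V_1V_2$ for the span of all
products. The \emph{blocks} of a code are the parts of the finest
partition of $E$ along which it is a direct sum.

\begin{proposition}\cite[Theorem 3.3]{mz15}\label{prop:kneser}
If $V_1,V_2\subset F^E$ have full support and $V_1V_2$ has one block,
then $\dim V_1V_2\geq\dim V_1+\dim V_2-1$.
\end{proposition}

The next lemma uses the $e$-transform, as in \cite[Lemma 3.6]{mz15}.

\begin{lemma}\label{lem:idem}
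Let $\cA=\cA_0\times F^T$ be a finite-dimensional commutative algebra.
Let $V_1,V_2$ be subspaces containing $1$, and put $W=V_1V_2$ and
$\epsilon=2\dim W-\dim V_1-\dim V_2$. Suppose that $V_1+V_2$
distinguishes evaluation at each $p\in T$ from every other
homomorphism $\cA\to F$. Then there is $Z\subset T$ with
$\dim W|_Z\leq4\epsilon$ such that $W$ contains the unit vector of
every $p\in T\setminus Z$.
\end{lemma}
\begin{IEEEproof}
Consider pairs of subspaces $(P,N)$ with $1\in P$, $V_2\subset N$,
$PN\subset W$ and $\dim P+\dim N=\dim V_1+\dim V_2$. Choose one with
$\dim P$ least. For a unit $e\in N$, the pair $(P\cap e^{-1}N,N+eP)$
is of the same kind, so $eP\subset N$. Units span $N$, hence
$PN\subset N$. The algebra $H_2$ generated by $P$ thus satisfies
$H_2\subset H_2V_2\subset W$, and has codimension at most $\epsilon$
in $W$. Define $H_1$ symmetrically. Put $H=H_1\cap H_2$ and
$H'=H(V_1+V_2)$. Then $H\subset H'\subset W$ and
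$\dim W/H\leq2\epsilon$.

At most $2\epsilon$ primitive idempotents $e$ of $H$ have
$eH'\neq eH$. Let $Z$ consist of the points of $T$ where one of them
equals $1$. The homomorphisms sending a given primitive idempotent $e$
to $1$ agree on $H$. Hence $\dim H|_Z\leq2\epsilon$ and
$\dim W|_Z\leq4\epsilon$. If $eH'=eH$, they also agree on $V_1+V_2$.
So for $p\in T\setminus Z$, the $e$ with $e(p)=1$ is the unit vector
of $p$.
\end{IEEEproof}

The next lemma rests on the maximal rank argument of Flanders
\cite{flanders62}.

\begin{lemma}\label{lem:fl}
Let $U,N,H$ be finite-dimensional subspaces of a commutative
$F$-algebra with $\dim(UN+H)/H\leq\eta$. Then $I^2N\subset UH$ for
some subspace $I\subset U$ of codimension at most $\eta$.
\end{lemma}
\begin{IEEEproof}
Choose $\nu\in N$ so that $f\mapsto f\nu \bmod H$ has maximal rank on
$U$, and let $I$ be its kernel. Every $\nu'\in N$ satisfies
$I\nu'\subset U\nu+H$, since otherwise $\nu+\alpha\nu'$ would give
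larger rank for general $\alpha\in F$. Thus
$I^2N\subset UI\nu+IH\subset UH$.
\end{IEEEproof}

For $X\subset\PP(V_1^*)\times\PP(V_2^*)$, let $r_1(X)$, $r_2(X)$ and
$r_{12}(X)$ be the codimensions of the spaces of forms vanishing on
$X$ in $V_1$, $V_2$ and $V_1\otimes V_2$. A subset of $\PP(V^*)$ is
regarded as a subset of the diagonal. A general $f\in V_1$ has no zero
on a fixed finite subset of $X$ of full rank $r_2(X)$. Therefore
\begin{equation}\label{eq:cut}
r_{12}(X\cap\{f=0\})\leq r_{12}(X)-r_2(X).
\end{equation}
This and the next lemma also hold with the factors exchanged.

\begin{lemma}\label{lem:move}
Let $p_1,\ldots,p_k$ lie on irreducible curves $Y_1,\ldots,Y_k$ in
$\PP(V_1^*)\times\PP(V_2^*)$, with $r_1(\{p_1,\ldots,p_k\})=k$.
Suppose that some $x\in V_1$ vanishes at every $p_j$ but identically
on no $Y_j$. Then, for every neighborhood $\Omega$ of $(p_j)$ in
$\prod Y_j$, a general $f\in V_1$ vanishes on some tuple in $\Omega$.
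\end{lemma}
\begin{IEEEproof}
Shrink $\Omega$ so that all its tuples have $r_1=k$. The pairs $(f,y)$
with $y\in\Omega$ and $f$ vanishing on $y$ form a vector bundle over
$\Omega$, irreducible of dimension $\dim V_1$. Its projection to $V_1$
has a finite nonempty fiber over $x$, so is dominant.
\end{IEEEproof}

We also need a form of Castelnuovo's argument. Its symmetric case is
contained in \cite[Theorem 1]{cz24}.

\begin{lemma}\label{lem:cast}
Let $Y\subset\PP(V_1^*)\times\PP(V_2^*)$ be an irreducible curve whose
ranks satisfy $r_{12}=r_1+r_2-1+\epsilon$ with
$\epsilon\leq\min\{r_1,r_2\}-3$. Then $Y$ projects birationally onto a
curve in $\PP(V_2^*)$ of degree $d\leq r_{12}-r_1$, and the hyperplane
bundle on the normalization of that curve is nonspecial.
\end{lemma}
\begin{IEEEproof}
Restrict to $Y$ and rescale, so that $1\in V_i\subset F(Y)$. Suppose
that the field $F_2$ generated by $V_2$ does not contain $V_1$.
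Multiplication by $V_2$ has no zero divisors on $V_1\cap F_2$, nor on
the image of $V_1$ in $F(Y)/F_2$. By Hopf's lemma, a bilinear map
without zero divisors on spaces of dimensions $a,b\geq1$ spans at
least $a+b-1$ dimensions. Hence $r_{12}\geq r_1+2(r_2-1)$, a
contradiction. The projection is therefore birational.

A general $f\in V_2$ cuts out a set $\Gamma$ of $d$ points with
distinct projections. Lemma \ref{lem:move}, applied to $r_2-1$ general
points, gives $r_2(\Gamma)\geq r_2-1$ and
$r_1(\Gamma)\geq\min\{r_1,r_2-1\}$. By (\ref{eq:cut}),
$r_{12}(\Gamma)\leq r_2-1+\epsilon$. By Proposition \ref{prop:kneser},
the product code on $\Gamma$ has several blocks.

The triples $(f,y,y')$, where $y,y'$ are zeros of $f$ with distinct
projections, form an irreducible variety of dimension $r_2$. Lying in
the same block is a constructible condition on it. For general $f$ the
condition therefore holds for all pairs or for none. So all blocks are
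singletons, and $d=r_{12}(\Gamma)\leq r_{12}-r_1$. Finally
$r_2>d/2+1$, and Clifford's theorem gives nonspeciality.
\end{IEEEproof}

\section{Asymptotic Metrics for Multiplicative Schemes}
A \emph{scheme} of length $n$ is a code $C_1\subset\Fq^n$ with a
linear surjection $\psi:C_1\to\mathbf{F}_{q^\ell}$, whose kernel is
denoted by $C_2$. The coordinates of $a\in C_1$ are the shares of the
secret $\psi(a)$. The least number of shares revealing $t$ symbols of
the secret is $m_t=M_t(C_2^\perp,C_1^\perp)$ \cite{kurihara12}. A set
$S$ is \emph{qualified} if $\psi(C_1(-S))=0$. The least size of a
qualified set is $m_\ell$. A maximal independent subset of a qualified
set is qualified, so every qualified set has rank at least $m_\ell$.

The scheme is \emph{multiplicative} if there is a linear map
$\hat\psi$ on $\hat C_1=C_1C_1$ with $\hat\psi(ab)=\psi(a)\psi(b)$.
Let $\hat C_2$ be its kernel. Then $\hat m_t=M_t(\hat C_1,\hat C_2)$
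is the least number of players whose absence hides $t$ symbols of the
product. Always $\hat m_t\geq t$.

\begin{definition}\label{def:metric}
For $0<\tau\leq R$ and $\sigma\geq0$, let
$\delta_q^\times(\tau,R,\sigma)=\limsup_{n\to\infty}\max m_t/n$. Here
$t=\lceil\tau n\rceil$, and the maximum is over multiplicative schemes
of length $n$ with $\ell=\lceil Rn\rceil$ and
$\hat m_t\geq t+\sigma n$. An empty maximum is $0$.
\end{definition}

Thus $R$ is the secret rate and $\tau$ is the leakage rate, as in
\cite{matsumoto14}. The parameter $\sigma$ measures the tolerance of
multiplication to absent players, and $\sigma=0$ imposes no condition.
For zero leakage the following metric is standard.

\begin{definition}\cite{cccx09}\label{def:tol}
A multiplicative scheme with $\ell=1$ is \emph{$t$-strongly
multiplicative} if $m_1,\hat m_1>t$. The asymptotic corruption
tolerance is $\hat\tau(q)=\limsup_{n\to\infty}\max 3t/(n-1)$, the
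maximum being over such schemes of length $n$.
\end{definition}

Chen and Cramer \cite{cc06} obtained such a scheme from every curve of
genus $g$ with more than $n$ rational points, whenever
\begin{equation}\label{eq:cc}
n-3t-1\geq4g .
\end{equation}
Hence $\hat\tau(q)\geq1-4/A(q)$. With positive leakage, the loss $4g$
drops to $g$. To see this we use the scheme of \cite{cchc08}, with a
divisor chosen by Randriambololona's method \cite{ran12}.

\begin{lemma}\label{lem:ag}
Let a curve over $\Fq$ of genus $g$ have $n>8g$ rational points and a
place $Q$ of degree $\ell\geq2$. Let $s\geq0$ and
$k=\lfloor(n-s-g+1)/2\rfloor\geq\ell$. Then there is a multiplicative
scheme of length $n$ with $m_t\geq k-\ell+t$ and $\hat m_t\geq s+t$
for all $g<t\leq\ell$.
\end{lemma}
\begin{IEEEproof}
Let $D$ be the sum of the $n$ points, $D_0$ the sum of $n-s$ of them,
and $\omega$ a canonical divisor. Starting from $G=0$, we add rational
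points to $G$ while $\deg(2G-D_0)\leq g-3$, keeping
\[
h^0(2G-D_0)=0,\qquad h^0(G-Q)\,h^1(G-Q)=0 .
\]
Every point preserves the first condition if $\deg(2G-D_0)\leq-3$.
Otherwise $\omega-2G+D_0$ has degree at most $2g$ and two independent
sections. By extracting roots we may assume that their ratio is
separating. Their Wronskian has at most $6g$ zeros, and every other
point preserves the first condition. Only base points of a nonempty
system $|\omega-G+Q|$ can violate the second, and there are at most
$2g$ of them. So a suitable point always exists.

At the end $\deg G=k+g-1$, and $k\geq\ell$ gives $h^1(G-Q)=0$. Move
$G$ away from $D$ and $Q$. Evaluate $H^0(G)$ on $D$ for the shares and
at $Q$ for the secret. The two conditions make this a multiplicative
scheme.

A set $S$ reveals $h^1(G-S-Q)-h^1(G-S)$ symbols. If this is at least
$t>g$, then $h^0(G-S-Q)=0$, and Riemann--Roch gives $t\leq|S|+\ell-k$.
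If the absence of $S$ hides $t>g$ symbols, then $h^0(2G-D+S)\geq t$.
That divisor is then nonspecial, so $t\leq|S|-s$.
\end{IEEEproof}

\section{Codes with Small Products}
For the converse we must find a curve in an arbitrary scheme. Codes
$U,V\subset F^E$ of full support map $E$ into
$\PP(U^*)\times\PP(V^*)$. Let $\cR$ be the kernel of
$U\otimes V\to UV$, and let $X(U,V)$ be the closed subscheme defined
by $\cR$. It contains the image of $E$.

\begin{proposition}\label{prop:curve}
Let $L$ be a sufficiently large integer and $\theta\geq1$ an integer.
Let $U,V\subset F^E$ have full support, defects at most $\theta$, and
dimensions $u=L^2\theta$ and $v\geq L^4\theta$. Suppose that
$|E|\geq v+8u$ and $\dim UV\leq u+v+\theta$. Then an irreducible curve
in $X=X(U,V)$ contains all but $O(L\theta)$ of the indices in $E$.
\end{proposition}
\begin{IEEEproof}
Put $\eta=L\theta$ and $s=u-\theta-1$. If $|S|=s$, the common zeros of
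$U(-S)$ have rank at most $s$. So a general element of $U(-S)$ has
fewer than $u$ zeros.

Rescale so that $1\in U$ and $1\in V$. Let $\mathcal P$ be the
polynomial ring of the affine chart on which these two forms equal
$1$, and let $\cI$ be the ideal generated by $\cR$. Obtain $\cO$ from
$\mathcal P/\cI$ by inverting all elements without zeros on $E$. The
image of $U\otimes V$ in $\cO$ is isomorphic to $UV$ by evaluation,
and $U$ is spanned by units. We take all products in $\cO$. For
$W\subset\cO$, the notation $W(-S)$ and $r_W(S)$ refers to values on
$S$.

\emph{Step 1: linear growth.} We adapt Petridis's argument
\cite{petridis12}; see \cite{bl17} for its use in algebras. Put
$\lambda=1+1/L$, and choose $V_0\subset V$ minimizing
$\dim UV_0-\lambda\dim V_0$. Let $W_j=U^jV_0$ and $h_j=\dim W_j$.

For a finite-dimensional $N$ and a unit $z$, put $V'=V_0\cap z^{-1}N$.
Then $zUV'\subset UN\cap zUV_0$, so
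\begin{align*}
&\dim U(N+zV_0)-\dim UN\\
&\quad\leq\dim UV_0-\dim UV'\\
&\quad\leq\lambda\bigl(\dim(N+zV_0)-\dim N\bigr).
\end{align*}
We pass from $W_{j-1}$ to $W_j$ by adding such translates $zV_0$.
Hence $h_{j+1}-h_j\leq\lambda(h_j-h_{j-1})$. Comparing $V_0$ with $V$
gives
\begin{equation}\label{eq:first}
0\leq h_1-h_0\leq u+\theta-(v-h_0)/L .
\end{equation}
Consequently
\begin{equation}\label{eq:upper}
h_j\leq v+ju+O(\eta)\qquad(j\leq7).
\end{equation}
Inequality (\ref{eq:first}) also gives $h_0\geq u$. Take a
$V_0$-independent set $S$ of size $s$ and a general $f\in U(-S)$. Then
$h_1\geq s+\dim fV_0\geq s+h_0-\theta$. By (\ref{eq:first}) again,
$v-h_0\leq4\eta$.

For any $S\subset T\subset E$ with $|S|=s$ and general $f\in U(-S)$,
\[
r_{W_j}(T)\geq r_{V_0}(S)+r_{W_{j-1}}(T\setminus\{f=0\}).
\]
Since $r_{V_0}(S)\geq u-O(\eta)$, induction gives, for $j\leq7$,
\begin{equation}\label{eq:lower}
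r_{W_j}(T)\geq v+ju-O(\eta)\quad\text{if }|T|\geq v+ju .
\end{equation}

\emph{Step 2: most points are smooth points of curves.} Let $S$ be any
$U$-independent set of size $s$, and let $x\in U(-S)$ be general. We
claim that, for all but $O(\eta)$ points $p\in S$, the local ring
$\cO_p$ of $X$ is a discrete valuation ring with uniformizer $x$.

By (\ref{eq:lower}), $\dim xW_j\geq v+ju-O(\eta)$ for $j\leq7$.
Together with (\ref{eq:upper}), this shows that
\[
UV/W_1,\qquad W_5(-S)/xW_4,\qquad \ker(x|_{W_7})
\]
all have dimension $O(\eta)$. Apply Lemma \ref{lem:fl} three times and
intersect the resulting subspaces. We get $I\subset U$ of codimension
$O(\eta)$ such that
\begin{gather}
I^2V\subset W_2,\qquad I^2W_4(-S)\subset xW_5,\label{eq:div}\\
I^2\ker(x|_{W_6})=0.\label{eq:tors}
\end{gather}
As $S$ is independent, all but $O(\eta)$ of its points $p$ admit
$i\in I$ with $i(p)\neq0$. Fix such $p$ and $i$. Choose $e_p\in U$
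equal to $1$ at $p$ and $0$ on the rest of $S$. Put $e=i^4e_p\in W_5$,
a unit of $\cO_p$.

For $a$ in $U(-p)$ or $V(-p)$ we have $i^2e_pa\in W_4(-S)$. By
(\ref{eq:div}), $ea=xa'$ with $a'\in W_5$. These $a$ generate the
maximal ideal of $\cO_p$, so that ideal is $(x)$.

Now consider a relation of the form
\[
\rho=\alpha x\otimes1+\sum_k f_k\otimes a_k\in\cR,
\]
where $\alpha\in F$, $f_k\in U(-p)$ and $a_k\in V(-p)$. The element
$h=\alpha e+\sum f_ka_k'$ of $W_6$ satisfies $xh=0$. By
(\ref{eq:tors}), $h=0$ in $\cO_p$. Evaluation at $p$ gives $\alpha=0$.
Let $\mathfrak m$ be the maximal ideal of $\mathcal P_p$. Lifting all
elements to $\mathcal P_p$, we obtain
\[
e\rho=\sum f_k(ea_k-xa_k')+x\sum f_ka_k'\in\mathfrak m\cI_p .
\]
Thus every relation with zero differential at $p$ lies in
$\mathfrak m\cI_p$. By Nakayama's lemma, $\cI_p$ is generated by
relations with independent differentials, so $\cO_p$ is regular. Since
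$\alpha$ had to vanish, $dx$ is not the differential of a relation.
Hence $x\neq0$ in $\cO_p$, which proves the claim.

Call an index \emph{regular} if its local ring is a discrete valuation
ring. Every $U$-independent set of size at most $s$ extends to a set
$S$ as above. So the nonregular indices have $U$-rank $O(\eta)$, and
there are $O(\eta)$ of them.

\emph{Step 3: one curve suffices.} Each regular index lies on a unique
component of $X$, and that component is a curve. Divide these curves
into two families, carrying sets $E_1,E_2$ of regular indices, with
$|E_1|\geq u$. We show that $|E_2|=O(\eta)$.

By Step 2, $E_k$ contains a $U$-independent set $S_k$ of size at least
$\min\{|E_k|,u\}-O(\eta)$ to which Lemma \ref{lem:move} applies. Hence
a general $f\in U$ vanishes on $U$-independent sets
$\Gamma_1,\Gamma_2\subset X$ with $|\Gamma_k|=|S_k|$ and
$r_2(\Gamma_k)\geq|S_k|-\theta$. We can also require that $\Gamma_k$
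avoid the curves of the other family, so the two sets are disjoint.

Let $\Gamma$ be their union. Then $r_{12}(\Gamma)\leq u+\theta$ by
(\ref{eq:cut}), and $r_1(\Gamma),r_2(\Gamma)\geq u-O(\eta)$. After
rescaling, Lemma \ref{lem:idem} applies in $F^\Gamma$ with
$\epsilon=O(\eta)$. It gives $|\Gamma\setminus Z|\leq u+\theta$ and,
by independence, $|\Gamma_k\cap Z|\leq4\epsilon$. So
$|\Gamma_2|=O(\eta)$. As $u=L\eta$ with $L$ large, $|E_2|=O(\eta)$.

There are more than $3u$ regular indices. If every curve carried fewer
than $u$, we could arrange $|E_1|,|E_2|\geq u$, which is impossible.
So some curve carries at least $u$, and we take it alone as the first
family.
\end{IEEEproof}

The exceptional set just obtained is too large for an exact asymptotic
result. The next lemma bounds it by the excess of $\gamma$ over the
genus.

\begin{lemma}\label{lem:excess}
Let $\gamma\geq0$ and $m\geq100(\gamma+1)$. Let $X\subset\PP(B^*)$
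satisfy $r_{12}(X)\leq2m-1+\gamma$ and contain an irreducible curve
$Y$ with $r_1(Y)\geq m$. Let $g$ be the genus of its normalization
$\tilde Y$, and put $\Delta=\gamma-g$. Then $\Delta\geq0$, and
\begin{enumerate}
\item $r_{12}(Y)\geq2m-1+g$;
\item at most $\Delta$ points of $Y$ have several preimages in
$\tilde Y$;
\item $r_{12}(X\setminus Y)\leq18\Delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\cL$ be the hyperplane bundle on $\tilde Y$, of degree $d$. Lemma
\ref{lem:cast} gives
\begin{gather*}
d\leq r_{12}(Y)-r_1(Y)\leq m-1+\gamma,\\
m\leq r_1(Y)\leq h^0(\cL)=d+1-g\leq m+\Delta .
\end{gather*}
This proves $\Delta\geq0$ and 1), and shows that $B|_Y$ has
codimension at most $\Delta$ in $H^0(\cL)$. For effective $D$ of
degree at most $d-2g+1$, the space $H^0(\cL)$ surjects onto $\cL|_D$.
Therefore
\begin{equation}\label{eq:sep}
\dim B|_D\geq\deg D-\Delta .
\end{equation}
Taking $\Delta+1$ pairs of points with equal images would contradict
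(\ref{eq:sep}). This proves 2).

Suppose that $T\subset X\setminus Y$ has $|T|=r_{12}(T)=18\Delta+1$.
Consider the elements of $B$ that vanish on $T$ and on $2g$ chosen
points of $\tilde Y$. Their restrictions have codimension at most
$19\gamma+1$ in $H^0(\cL)$. Their base divisor $D$ thus satisfies
$2g\leq\deg D\leq19\gamma+1$. Choose two of them, $f$ and $f'$, whose
divisors have greatest common divisor $D$. Then
\begin{equation}\label{eq:pencil}
\dim\bigl(fH^0(\cL)\cap f'H^0(\cL)\bigr)=h^0(D)=\deg D+1-g .
\end{equation}
So $fB+f'B$ has dimension at least $2m-\deg D-1+g$ on $Y$. It vanishes
on $D$ and on $T$.

Divide $B$ by a general element to obtain a subspace $V\ni1$ of
$\cO_D\times F^T$. The last estimate gives
$\dim V^2\leq\deg D+\Delta$, and (\ref{eq:sep}) gives
$\dim V\geq\deg D-\Delta$. Since $T$ avoids $Y$, Lemma \ref{lem:idem}
applies, with $\epsilon\leq4\Delta$. It gives
$|Z|=r_{12}(Z)\leq16\Delta$. The unit vectors of $T\setminus Z$ lie in
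the kernel of $V^2\to\cO_D$, which has dimension at most $2\Delta$ by
(\ref{eq:sep}). Thus $|T|\leq18\Delta$, a contradiction.
\end{IEEEproof}

\section{Asymptotic Analysis}
\begin{theorem}\label{th:main}
There is an absolute constant $K\geq100$ with the following property.
For a multiplicative scheme over $\Fq$ of length $n$ with secrets in
$\mathbf{F}_{q^\ell}$, put
\[
\gamma=n+\ell+1-2m_\ell-\hat m_\ell .
\]
Then $\gamma\geq0$. If $m_\ell,\hat m_\ell\geq K(\gamma+1)$, there is
a curve over $\Fq$ of genus $g\leq\gamma$ with at least
$n-21(\gamma-g)$ rational points. More precisely, it has a map to
$\PP(C_1^*)$, birational onto its image, that sends this many rational
points to distinct points defined by shares.
\end{theorem}
\begin{IEEEproof}
Write $m=m_\ell$ and $\hat m=\hat m_\ell$.

\emph{Step 1: three schemes.} Give $c\in\hat C_2^\perp$ the secret $z$
determined by
\[
\textstyle\sum_i c_iw_i+\mathrm{Tr}(z\hat\psi(w))=0
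\quad\text{for all }w\in\hat C_1 .
\]
This scheme has kernel $\hat C_1^\perp$, so its least qualified set
has size $\hat m$.

Let $F=\overline{\mathbf F}_q$, let $Q$ be the set of $\Fq$-embeddings
of $\mathbf{F}_{q^\ell}$ into $F$, and let
$E=\{1,\ldots,n\}\sqcup Q$. Extend each word by the conjugates of its
secret, and take $F$-spans. This preserves dimensions and the ranks of
sets of shares. The original scheme becomes a code $B\subset F^E$, the
product scheme becomes $B^2$, and the new scheme becomes
$B'=(B^2)^\perp$.

Frobenius permutes the blocks of $B^2$, fixes every share and is
transitive on $Q$. A block meeting $Q$ contains a share, because the
shares determine a word. So one block contains $Q$. Delete the shares
outside that block. The map $\hat\psi$ remains well defined, and so
does $\psi$, since $\psi(a)^2=\hat\psi(a^2)$. The number $\hat m$ is
unchanged and $m$ does not decrease. Thus $\gamma$ drops by at least
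the number of deleted shares, and it suffices to treat the case of one
block.

Let $b=\dim B$ and $b'=\dim B'$. Since $b\geq m$ and $b'\geq\hat m$,
Proposition \ref{prop:kneser} gives
\begin{equation}\label{eq:dims}
|E|+1-\gamma=2m+\hat m\leq2b+b'\leq|E|+1 .
\end{equation}
Hence $\gamma\geq0$, $b\leq m+\gamma$ and $b'\leq\hat m+\gamma$. Also
$\dim B^2=|E|-b'\leq2m-1+\gamma$.

\emph{Step 2: the defects are small.} Put $(B_1,B_2,B_3)=(B,B,B')$ and
$(\mu_1,\mu_2,\mu_3)=(m,m,\hat m)$, and let $\{i,j,k\}=\{1,2,3\}$.
Each $\mu_i$ is at least $\ell$. If $f\in B_i$ has support $T$, then
$fB_j$ is orthogonal to $B_k$. Therefore
\begin{equation}\label{eq:supp}
r_{B_j}(T)+r_{B_k}(T)\leq|T| .
\end{equation}
Suppose that $f$ extends an $\Fq$-word with nonzero secret. By the
trace identity, the shares in $T$ are qualified in the other two
schemes. So $|T|\geq\mu_j+\mu_k$, and $f$ has fewer than
$\mu_i+\gamma$ zeros. We conclude that
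\begin{equation}\label{eq:qual}
\text{any $\mu_i+\gamma$ shares are qualified in scheme $i$.}
\end{equation}
As $n\geq\mu_i+\gamma$, any $\mu_i$ shares have $B_i$-rank at least
$\mu_i-\gamma$.

Now take any $S\subset E$ of size $\mu_i+\gamma$. The zero set $Z$ of
a general $f\in B_i(-S)$ has the same $B_i$-rank as $S$. If $Z$
contained fewer than $\mu_i$ shares, its complement would contain at
least $\mu_j+\mu_k-\ell+\gamma$ shares. Then (\ref{eq:qual}) and
(\ref{eq:supp}) would give $|Z|<\mu_i+\gamma$, which is false. Hence
$r_{B_i}(S)\geq\mu_i-\gamma$, and so $\df B,\df B'\leq2\gamma$.

\emph{Step 3: a curve.} As in \cite[Section 4]{mz15}, we take a small
multiplier from the dual of the product. Fix a large absolute constant
$L$. Put $K=7L^4$, $\theta_0=2\gamma+1$, $\theta=3\theta_0$ and
$u=L^2\theta$. Choose a $B'$-independent set $S_0$ of size $b'-u$. Let
$E'$ be the support of $B'(-S_0)$, and let $U$ and $V$ be the
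restrictions of $B'(-S_0)$ and $B$ to $E'$. Both have defect at most
$\theta_0$. Moreover $\dim U=u$, $v=\dim V\geq b-\theta_0$, and
\[
2b+u-2\theta_0\leq|E'|\leq2b+u+\theta_0
\]
by (\ref{eq:dims}). Since $UV$ is orthogonal to $V$, we have
$\dim UV\leq|E'|-v\leq u+v+\theta$.

Proposition \ref{prop:curve} gives a curve through all but
$O(L\theta)$ indices of $E'$. It has $r_1\geq u-\theta$ and
$r_2\geq v-\theta$. By Lemma \ref{lem:cast}, its projection
$Y\subset\PP(V^*)\subset\PP(B^*)$ has degree at most $b+2\theta$. The
number of distinct points of $E$ on $Y$ is at least
\[
2b+L^2\theta-O(L\theta)>2(b+2\theta).
\]
By B\'ezout's theorem, $Y$ lies in the intersection $X$ of all
quadrics through $E$. Since $\ell\leq m\leq b$, the curve $Y$ contains
at least $m+\gamma$ shares, so $r_1(Y)\geq m$ by (\ref{eq:qual}). As
$r_{12}(X)=\dim B^2$, Lemma \ref{lem:excess} applies.

\emph{Step 4: rational points.} The set $X$ is cut out by the quadrics
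through the shares, so it is defined over $\Fq$. The Frobenius
conjugate of $Y$ lies in $X$ and has $r_{12}\geq m>18\Delta$. By Lemma
\ref{lem:excess} it equals $Y$. Thus $\tilde Y$ is a curve over $\Fq$.

Lemma \ref{lem:excess} also gives
$b'\leq|E|-(2m-1+g)=\hat m+\Delta$. Let $T$ be a set of fewer than $m$
shares. At least $\hat m+\gamma$ shares lie outside $T$, so
$r_{B'}(E\setminus T)\geq\hat m$ by (\ref{eq:qual}). By duality,
\begin{equation}\label{eq:null}
|T|-r_{B^2}(T)=b'-r_{B'}(E\setminus T)\leq\Delta .
\end{equation}
Together with Lemma \ref{lem:excess}, this shows that at most
$19\Delta$ shares lie off $Y$. By (\ref{eq:null}), removing repeated
points loses at most $\Delta$ further shares. At most $\Delta$ of the
remaining points have several preimages in $\tilde Y$. Each of the
others has a unique preimage, which is therefore rational. This leaves
at least $n-21\Delta$ points.
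\end{IEEEproof}

\begin{corollary}\label{cor:metric}
Let $0<\tau\leq R$ and $\sigma\geq0$. Suppose that $A(q)\geq K/R$,
$A(q)>1/\tau$ and $2R+\sigma<1-1/A(q)$. Then
\[
\delta_q^\times(\tau,R,\sigma)
=\frac12\Bigl(1-\sigma-\frac1{A(q)}\Bigr)+\tau-R .
\]
For fixed $\tau,R,\sigma$ with $2R+\sigma<1$, these assumptions hold
for all sufficiently large prime powers $q$.
\end{corollary}
\begin{IEEEproof}
Take a scheme as in Definition \ref{def:metric}. Strict monotonicity
gives $m_\ell\geq m_t+\ell-t$ and $\hat m_\ell\geq\ell+\sigma n$. So
\[
2(m_t+\ell-t)\leq n+1-\sigma n-\gamma .
\]
For the upper bound it suffices to show $\gamma\geq n/A(q)-o(n)$. This
is immediate if $K(\gamma+1)>Rn$. Otherwise Theorem \ref{th:main}
applies, because $m_\ell,\hat m_\ell\geq\ell\geq Rn$. It gives
\begin{equation}\label{eq:ihara}
n\leq N_q(g)+21(\gamma-g)\leq\max\{A(q),21\}\gamma+o(n),
\end{equation}
and $A(q)\geq21$ by assumption.

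For the lower bound, apply Lemma \ref{lem:ag} with
$s=\lceil\sigma n\rceil$ to curves with $g\to\infty$ and
$n/g\to A(q)$. For large $n$ we have $t>g$ and $k\geq\ell$, and the
Weil bound provides a place of degree $\ell$.
\end{IEEEproof}

Theorem \ref{th:main} does not need a long secret, so it also applies
at zero leakage.

\begin{corollary}\label{cor:tol}
For every prime power $q$,
\[
\frac1{\max\{A(q),4K\}}\leq1-\hat\tau(q)\leq\frac4{A(q)} .
\]
In particular, $1-\hat\tau(q)$ lies between $1/(\sqrt q-1)$ and
$4/(\sqrt q-1)$ for all sufficiently large square $q$.
\end{corollary}
\begin{IEEEproof}
The right inequality is that of Chen and Cramer. For the left one we
may assume $t\geq n/4$. We have $n-3t-1\geq\gamma$. Either
$K(\gamma+1)>n/4$, or Theorem \ref{th:main} applies and gives
(\ref{eq:ihara}).
\end{IEEEproof}

Zero leakage costs $4g$ in (\ref{eq:cc}), while Theorem \ref{th:main}
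accounts only for $g$. We now recover the other $3g$ in the range
where Weil's character sum bound is effective. Cheng and Wan
\cite{cw07} used that bound in a similar way for Reed--Solomon codes.

\begin{theorem}\label{th:four}
There is an absolute constant $c>0$ with the following property. Let a
$t$-strongly multiplicative scheme over $\Fq$ have length $n\geq q$,
and let $\kappa=n-3t-1$ satisfy $\kappa+1\leq c\sqrt q$. Then some
curve over $\Fq$ of genus at most $\kappa/4$ has at least $n-21\kappa$
rational points.
\end{theorem}
\begin{IEEEproof}
We have $0\leq\gamma\leq\kappa$. For small $c$ the field is large and
Theorem \ref{th:main} applies. Keep the notation of its proof and of
Lemma \ref{lem:excess}. The deletion in Step 1 of that proof preserves
$t$-strong multiplicativity. It remains to show $4g\leq\kappa$.

Let $P$ be the set of at least $n-21\kappa$ rational points of
$\tilde Y$ found there. By the Weil bound, $n$, $|P|$ and
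$|\tilde Y(\Fq)|$ are all $(1+O(c))q$. By (\ref{eq:dims}),
$m=t+O(\kappa+1)$, so $d=(1/3+O(c))q$.

\emph{Step 1: a small divisor.} Let $V=C_2|_Y$, of codimension at most
$\kappa+1$ in $H^0(\cL)$. We claim that
\begin{equation}\label{eq:cond}
H^0(\cL^2(-D))\subset V^2
\end{equation}
for a rational effective divisor $D$ of degree $O(\kappa+1)$.
Inclusions of this type are studied in \cite{tw26}.

Work over $F$, and let $\phi$ be a functional on $H^0(\cL^2)$ that
kills $V^2$. The $f\in V$ with $\phi(fH^0(\cL))=0$ have codimension at
most $2\kappa+2$ in $H^0(\cL)$. As in Lemma \ref{lem:excess}, choose
two of them, $f$ and $f'$, whose greatest common divisor $D_\phi$ has
degree between $2g$ and $O(\kappa+1)$. By (\ref{eq:pencil}),
$fH^0(\cL)+f'H^0(\cL)=H^0(\cL^2(-D_\phi))$. So $\phi$ factors through
restriction to $D_\phi$.

Replace $D_\phi$ by its least subdivisor with this property. Divisors
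of degree $O(\kappa+1)$ impose independent conditions on $H^0(\cL^2)$.
Hence $D_\phi$ is now unique, and $D_{\phi+\alpha\phi'}$ is the least
common multiple of $D_\phi$ and $D_{\phi'}$ for general $\alpha$. The
$D_\phi$ of largest degree therefore contains all the others. It is
Frobenius invariant and satisfies (\ref{eq:cond}).

\emph{Step 2: sections with prescribed zeros.} Let $D'\leq D$ be
rational and effective. Let $P'\subset P$ avoid $D$ and have at least
$0.6q$ points. Let $\cM$ be a line bundle over $\Fq$ of degree
$e=(1/3+O(c))q$. We claim that every rational trivialization of
$\cM|_{D'}$ extends to a section whose divisor consists of $e$
distinct points of $P'$.

Equivalently, every class of degree $e$ in the ray class group modulo
$D'$ is a sum of such points. The degree-zero part $J$ of this group
has order $q^{O(\kappa+1)}$. Let $\chi$ be a character of finite order
that is nontrivial on $J$. By Weil's bound \cite[Ch.~9]{rosen02}, its
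sum over the rational points outside $D'$ has modulus at most
$(2g+\deg D')\sqrt q=O(c)q$. Hence
$|\sum_{y\in P'}\chi(y)|\leq|P'|-0.1q$.

Put $\pi=e/|P'|\in[0.3,0.6]$. For $|\zeta|=1$ we have
$|1-\pi+\pi\zeta|\leq\exp(-\pi(1-\pi)(1-\mathrm{Re}\,\zeta))$. Thus
\[
\Bigl|\prod_{y\in P'}(1-\pi+\pi\chi(y)z)\Bigr|\leq\exp(-q/50)
\quad(|z|=1).
\]
Extract the coefficient of $z^e$ and divide it by
$\binom{|P'|}{e}\pi^e(1-\pi)^{|P'|-e}\geq1/(|P'|+1)$. The mean of
$\chi$ over sums of $e$ distinct points then has modulus at most
$(|P'|+1)\exp(-q/50)<1/|J|$. Fourier inversion proves the claim.

\emph{Step 3: an attack on multiplication.} Since $\deg D+1\leq q$,
there is $f_0\in C_1$ with $\psi(f_0)=1$ and no zero on $D$. Apply
Step 2 twice to get $f,f'\in H^0(\cL)$ that agree with $f_0$ on $D$
and together have $2d$ distinct zeros in $P$. By (\ref{eq:cond}),
$ff'$ is the restriction of a word in $f_0^2+C_2C_2$. This word has
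secret $1$, so
\begin{equation}\label{eq:att1}
\hat m_1\leq n-2d .
\end{equation}

\emph{Step 4: an attack on privacy.} Fewer than $\hat m_1$ shares lie
off $Y$, so $\hat\psi$ factors through $\hat C_1|_Y$. Extend it to a
rational functional $\phi$ on $H^0(\cL^2)$, which kills $V^2$. The
functional $a\mapsto\phi(f_0a)$ on $H^0(\cL)$ induces $\psi$, and it
factors through $\cL|_D$ by (\ref{eq:cond}). By local duality it is
the sum of the residues of $a\xi$ on a divisor $0<D'\leq D$. Here
$\xi$ trivializes $\cM^{-1}|_{D'}$, where
$\cM=\cL\otimes\omega_{\tilde Y}^{-1}(-D')$.

By Step 2, $\xi^{-1}$ extends to a section $\beta$ of $\cM$ whose
divisor is a set $S\subset P$ of size $d-2g+2-\deg D'$. If $a\in C_1$
vanishes on $S$, then $a/\beta$ is a differential with poles only on
$D'$. The residue theorem gives $\psi(a)=0$. So $S$ is qualified, and
$m_1\leq d-2g+1$. With (\ref{eq:att1}),
\[
3(t+1)\leq2m_1+\hat m_1\leq n-4g+2 ,
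\]
that is, $4g\leq\kappa$.
\end{IEEEproof}

\begin{remark}
In the range of Theorem \ref{th:four}, the Chen--Cramer condition
(\ref{eq:cc}) is necessary as well as sufficient, up to $21\kappa+1$
rational points. This range forces $n=(1+O(c))q$. For fixed $q$ and
large $n$, the character sum estimate in Step 2 gives no information.
\end{remark}

\section{Conclusion}
For fixed positive secret and leakage rates and all large $q$, we
found the optimal RGHW of multiplicative schemes with secrets in an
extension field. The field enters only through $A(q)$. We also
determined $1-\hat\tau(q)$ within a factor $4$ for all large $q$.
Theorem \ref{th:four} suggests that $4/A(q)$ is the true value, but we
have not proved this. The exact metric for $\tau\leq1/A(q)$ also
remains open. The constant $K$ from our proof is large, so the results
give no improvement for small fields.

\end{document}
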